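# A Short Proof of Near-Optimality for Distributed Policy Gradient in Linear Quadratic Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Yan and Shen on distributed policy gradient in networked linear quadratic control. The theorem states that the iterates remain stabilizing and approach the centralized optimum, up to errors exponentially small in the communication range $\kappa$ and the control range $r$. We derive it from two inequalities: a descent inequality for the step that the agents actually take, and a gradient dominance inequality for the projected gradient. The second comes from pairing the gradient with the natural gradient, so that the state covariance need not be perturbed or shown to decay. Only one of the six original step-size restrictions is used, and the error in $\kappa$ is squared. We also examine when the coefficient of the error in $r$ is independent of $r$.

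## I. Introduction

Policy gradient methods solve the centralized linear quadratic regulator (LQR) problem although its cost is not convex [2], [3]. Two difficulties appear in a network. An agent estimates its gradient from its $\kappa$-hop neighborhood only, and its controller reads its $r$-hop neighborhood only. Yan and Shen [1, Theorem 1] showed that, when the local $Q$ functions decay at rate $\rho$, these restrictions cost $O(\rho^{\kappa+1})$ and $O(\rho^r)$.

Their proof compares three updates: the exact one, the projected one and the distributed one. It passes between them by perturbation bounds for the state covariance and a cubic inequality in the step size. It also needs the spatial decay of the full gradient, which is treated in a separate supplement. We avoid all of these steps.

The contributions are as follows.

- *Stability and Descent in One Step.* One application of Taylor's formula to the distributed update gives both properties (Lemma 4).
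- *Gradient Dominance for Local Controllers.* The optimality gap is bounded by the projected gradient and the long-range part of the natural gradient (Lemma 5). The latter is read directly from the $Q$ functions (Lemma 3).
- *The Dependence on the Control Range.* We bound the coefficient of $\rho^r$ independently of $r$ under each sufficient condition in [1], and in general at a slower rate. An example shows that the slower rate is sometimes necessary. These results are not needed for the main theorem.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The least eigenvalue of a symmetric $X$ is $\sigma_1(X)$, and $X^\dagger$ is the pseudoinverse. The block of $X$ belonging to agents $i,j$ is $[X]_{ij}$. The agents within graph distance $k$ of $i$ form $\mathcal N_i^k$, and $N^k=\max_i|\mathcal N_i^k|$. A block matrix is $(c,\theta)$-SED (spatially exponentially decaying) if $\|[X]_{ij}\|\le c\,\theta^{\operatorname{dist}(i,j)}$ for all $i,j$.

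## II. Related Work

We recall the work on which the argument draws, and then say what is different here.

### A. Learning-based Control

Lemma 1 below is due to Fazel et al. [2], and the average-cost formulas are from [4]. Bu et al. [3] bound the Hessian on sublevel sets and analyze projected gradient descent. The argument that keeps a gradient step inside a sublevel set is standard; see [5]. Biased gradient steps under gradient dominance are studied in [6], whose descent estimate we use, and for LQR in [7]. The spatial decay of the optimal gain is studied in [8], [9].

### B. Multi-agent Reinforcement Learning

The Exponential Decay Property and the truncated gradient come from [10], [11]. Lemma 2 is their argument in the present setting. Olsson et al. [12] study the matrices of local $Q$ functions in networked LQR. They observe that decay away from one agent implies SED at half the exponent, a fact used in Lemma 3. Bhandari and Russo [13] show that stationary points are nearly optimal when the policy class is nearly closed under policy improvement. Lemma 5 and Proposition 2 are quantitative relatives of that principle.

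### C. Comparison with Prior Work

The only earlier proof of the theorem that we know is that of [1], and we use none of its lemmas. The results of [2], [6], [7] rely on dominance of the full gradient, whereas a local controller can only make the projected gradient small. The step added here is the pairing in Lemma 5, combined with Lemma 3. It produces a *squared* error, which exactly repays the halved exponent.

## III. Preliminaries and Background

### A. Problem Formulation

There are $n$ agents on a connected undirected graph. The global state and input have dimensions $d_x$ and $d_u$, and $d=\max(d_x,d_u)$. Let $\mathcal M^k$ be the space of block matrices with $[X]_{ij}=0$ whenever $\operatorname{dist}(i,j)>k$. The dynamics are
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\sim N(0,\Phi)\ \text{i.i.d.},$$
with $A\in\mathcal M^2$ and $B=\operatorname{diag}(B_1,\dots,B_n)$.

Agent $i$ pays $c_i=x^\top Q_ix+u^\top R_iu$. Here $Q_i$ is a positive definite form in the states of $\mathcal N_i^1$, and $R_i$ is a positive definite form $\tilde R_i$ in $u_i$, both padded with zeros. The averages $Q=\frac1n\sum_iQ_i$ and $R=\frac1n\sum_iR_i$ are positive definite, and $R$ is block diagonal.

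A gain $K$ defines the policy $u\sim N(-Kx,\sigma_0^2I)$. It is *stabilizing* if $A_K=A-BK$ has spectral radius less than one. In that case $C(K)$ denotes the long-run average of $\frac1n\sum_ic_i$. The gain $K^*$ minimizes $C$ over all stabilizing gains, while the agents are confined to $\mathcal M^r$. The part of $K\in\mathcal M^r$ held by agent $i$ is $K_i$.

Let $\mathcal P$ be the orthogonal projection onto $\mathcal M^r$, and let $X^\perp=X-\mathcal PX$. Put $\Psi=\Phi+\sigma_0^2BB^\top$ and $\mu=\sigma_1(\Psi)>0$.

### B. Basic Concepts in LQR and RL

For stabilizing $K$, define
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Xi_K=\Psi+A_K\Xi_KA_K^\top,$$
$$H_K=R+B^\top P_KB,\qquad E_K=H_KK-B^\top P_KA .$$
We drop the subscript when $K$ is clear. The standard formulas [4] are
$$C(K)-\sigma_0^2\operatorname{tr}R=\operatorname{tr}(P\Psi)=\operatorname{tr}\big((Q+K^\top RK)\Xi\big),\qquad \nabla C(K)=2E\Xi. \tag{1}$$
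Thus $E$ is the natural gradient, up to a factor of two. Since $\Xi\succeq\mu I$, (1) gives
$$\|\Xi\|\le\frac{C(K)}{\sigma_1(Q)},\qquad \|P\|\le\frac{C(K)}{\mu},\qquad \|K\|_F^2\le\frac{C(K)}{\mu\sigma_1(R)}. \tag{2}$$

Fix a stabilizing initial gain $K(0)\in\mathcal M^r$, and put
$$\alpha=C(K(0)),\qquad S=\{K\in\mathcal M^r:\ K\text{ is stabilizing and } C(K)\le\alpha\}.$$

**Lemma 1** ([2], [3]). *The set $S$ is compact. Every stabilizing $K$ satisfies*
$$\frac{\mu\|E\|_F^2}{\|H\|}\le C(K)-C(K^*)\le\|\Xi_{K^*}\|\operatorname{tr}(E^\top H^{-1}E). \tag{3}$$

*Proof.* See Appendix A. ∎

The cost is smooth on the open set of stabilizing gains. As in [1, Corollary 1] and [3, Section 7.2], let $\mathbb L$ be a smoothness constant on $S$:
$$\nabla^2C(K)[\Delta,\Delta]\le\mathbb L\|\Delta\|_F^2\qquad(K\in S,\ \Delta\in\mathcal M^r).$$
One exists by compactness, and any valid value may be used.

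Write $z=(x,u)$, grouped into blocks $z_i=(x_i,u_i)$. The local $Q$ function $\mathcal Q^i(z)$ is the sum over $t\ge0$ of the expected excess of $c_i(t)$ over its stationary mean, starting from $z$ and following the policy afterwards. For $t\ge1$, the state $x(t)$ equals $A_K^{t-1}(Ax+Bu)$ plus centered noise whose law does not depend on $z$. Hence $\mathcal Q^i(z)=z^\top\Theta^iz+\text{const}$, where
$$\Theta^i=\operatorname{diag}(Q_i,R_i)+[A\ \ B]^\top P^i[A\ \ B],\qquad P^i=\sum_{t\ge0}(A_K^t)^\top(Q_i+K^\top R_iK)A_K^t. \tag{4}$$
The average $\frac1n\sum_i\Theta^i$ has $uu$ part $H$ and $ux$ part $B^\top PA$.

Let $s_i$ be the gradient with respect to $K_i$ of the log-density of $u_i$ given $x$. The policy gradient theorem [4] states that
$$\nabla_{K_i}C(K)=\frac1n\sum_{j=1}^n\mathbb E\big[\mathcal Q^j(z)\,s_i\big], \tag{5}$$
where $z$ has the stationary law.

## IV. Main Results

We first draw two consequences from the Exponential Decay Property, and then state and prove the theorem. The last subsection discusses one of its constants.

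### A. Localized Gradient Approximation

**Definition 1** (Exponential Decay Property). The property holds at $K$, with rate $\rho\in(0,1)$, if
$$|\mathcal Q^i(z)-\mathcal Q^i(z')|\le\mathbb C(z,z')\,\rho^{k+1}$$
for every agent $i$, every integer $k\ge0$, and all $z,z'$ that agree on $\mathcal N_i^k$. The function $\mathbb C(\cdot,\cdot)$ is bounded on bounded sets, and $\bar c$ denotes its supremum over $\|z\|,\|z'\|\le1$.

In [1] the prefactor is written as a function of $z$ alone, which is a special case. We allow dependence on $z'$ because otherwise the quadratic $\mathcal Q^i$ could not depend on distant agents at all.

Let $z^j$ be obtained from $z$ by resampling the blocks outside $\mathcal N_j^\kappa$, from any law that depends only on the blocks inside. The truncated $Q$ functions and the approximate gradients are
$$\tilde{\mathcal Q}^j(z)=\mathbb E[\mathcal Q^j(z^j)\mid z],\qquad \hat h_i=\frac1n\sum_{j\in\mathcal N_i^\kappa}\mathbb E\big[\tilde{\mathcal Q}^j(z)\,s_i\big].$$
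Let $L_i\ge\mathbb E\|s_i\|$, and let $\mathbb C$ be a constant with $\mathbb E[\mathbb C(z,z^j)\|s_i\|]\le\mathbb CL_i$ for all $i,j$. Assemble the $\hat h_i$ into $\hat h\in\mathcal M^r$, and write $g=\mathcal P\nabla C(K)$.

**Lemma 2.** *If the Exponential Decay Property holds at a stabilizing $K\in\mathcal M^r$, then $\|\hat h_i-\nabla_{K_i}C(K)\|\le\mathbb CL_i\rho^{\kappa+1}$ for each $i$. Consequently*
$$\|\hat h-g\|_F\le\delta:=\sqrt d\,\mathbb C\Big(\sum_iL_i\Big)\rho^{\kappa+1}.$$

*Proof.* If $j\notin\mathcal N_i^\kappa$, then $\tilde{\mathcal Q}^j$ does not depend on $u_i$. The score $s_i$ has mean zero given $x$ and the other inputs, so $\mathbb E[\tilde{\mathcal Q}^js_i]=0$. The sum defining $\hat h_i$ may therefore run over all $j$. By (5),
$$\hat h_i-\nabla_{K_i}C(K)=\frac1n\sum_j\mathbb E\big[(\mathcal Q^j(z^j)-\mathcal Q^j(z))\,s_i\big].$$
Each expectation has norm at most $\mathbb CL_i\rho^{\kappa+1}$. Now sum over $i$, using $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$. ∎

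The constant $\mathbb C$ is used only through this lemma, so any constant for which its conclusion holds can be substituted.

The second consequence concerns $E$. Let $\tilde K=B^\dagger BK$ be the part of the gain that acts on the plant. It equals $K$ when $B$ has full column rank, and it lies in $\mathcal M^r$ whenever $K$ does.

**Lemma 3.** *Let the Exponential Decay Property hold at a stabilizing $K\in\mathcal M^r$, and let $\tilde K$ be $(b,\sqrt\rho)$-SED. Then*
$$\|E^\perp\|_F^2\le nd\,\bar c^{\,2}(1+nb)^2\rho^{r+1}.$$

*Proof.* Let $j\ne l$, and let $p,p'$ be unit vectors supported on agents $i$ and $j$, respectively. The points $(p\pm p')/2$ lie in the unit ball and agree on $\mathcal N_l^k$ for $k=\operatorname{dist}(l,j)-1$. The values of $\mathcal Q^l$ at these points differ by $p^\top\Theta^lp'$. Definition 1 and the symmetry of $\Theta^l$ give
$$\|[\Theta^l]_{ij}\|\le\bar c\,\rho^{\max\{\operatorname{dist}(l,i),\,\operatorname{dist}(l,j)\}}\qquad\text{unless } i=j=l. \tag{6}$$
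The maximum is at least $\operatorname{dist}(i,j)/2$. Averaging over $l$ gives
$$\|[H]_{ij}\|,\ \|[B^\top PA]_{ij}\|\le\bar c\,\rho^{\operatorname{dist}(i,j)/2}\qquad(i\ne j). \tag{7}$$

Now $E=R(K-\tilde K)+H\tilde K-B^\top PA$, and the first term lies in $\mathcal M^r$. If $\operatorname{dist}(i,j)>r$, then $[\tilde K]_{ij}=0$, so
$$[E]_{ij}=\sum_{m\ne i}[H]_{im}[\tilde K]_{mj}-[B^\top PA]_{ij}.$$
By (7) and the triangle inequality for distances, this block has norm at most $\bar c(1+nb)\rho^{(r+1)/2}$. Its squared Frobenius norm is at most $\dim u_i$ times its squared norm. Sum over $i$ and $j$. ∎

### B. Distributed Policy Gradient

**Algorithm 1** ([1]). For $t=0,\dots,T-1$, each agent $i$ computes $\hat h_i$ at $K(t)$ and sets $K_i(t+1)=K_i(t)-\eta\hat h_i$.

Define
$$\gamma=\frac{\mu^2\sigma_1(R)}{\|\Xi_{K^*}\|},\qquad \mathcal E(C(K))=\sqrt{\frac{C(K)-C(K^*)}{\mu}\,\Big\|R+\frac{C(K)}{\mu}B^\top B\Big\|}.$$
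Let $b$ be the least number such that $\tilde K(0),\dots,\tilde K(T-1)$ are $(b,\sqrt\rho)$-SED. This number always exists, so it adds no hypothesis. Its size is discussed in Section IV-E.

**Theorem 1.** *Run Algorithm 1 from a stabilizing $K(0)\in\mathcal M^r$ with $0<\eta\le1/\mathbb L$. Suppose that at each iterate $K=K(t)$ with $t<T$, the Exponential Decay Property holds with common constants, and*
$$\kappa>\frac1{-\log\rho}\log\frac{2\sqrt d\,C(K)\,\mathcal E(C(K))\,\mathbb C\sum_iL_i}{\|\mathcal P\nabla C(K)\|^2\,\sigma_1(Q)}-1. \tag{8}$$
*Then all iterates are stabilizing and their costs decrease. If $\epsilon>0$ and*
$$T\ge\frac1{\eta\gamma}\log\frac{C(K(0))-C(K^*)}{\epsilon}, \tag{9}$$
*then*
$$C(K(T))-C(K^*)\le\epsilon+\frac{\|\Xi_{K^*}\|}{\mu^2\sigma_1(R)}\Big[M_1\rho^{2(\kappa+1)}+M_2\rho^{r+1}\Big], \tag{10}$$
*where*
$$M_1=\frac d2\,\mathbb C^2\Big(\sum_iL_i\Big)^2,\qquad M_2=2nd\,\bar c^{\,2}(1+nb)^2\,\frac{C(K(0))^2}{\sigma_1(Q)^2}.$$

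**Remark 1.** Conditions (8) and (9) are those of [1, Theorem 1]. Of the six step-size bounds imposed there, only $1/\mathbb L$ remains. The conclusion of [1] follows from (10) on taking $\eta M_1$ and $\eta M_2$ for the quantities called $M_1F_1(C(K(0)))$ and $M_2F_2(C(K(0)))$.

The formulas for those two quantities and for $\mathcal E$ are deferred in [1] to a supplement that we have not seen. We therefore give our own $M_1,M_2$ and make no numerical comparison. Our $\mathcal E$ is the bound on $\|E\|$ displayed at the end of [1, Appendix B-B]. Any function with $\mathcal E(C(K))\ge\|E_K\|_F$ serves equally well.

The proof has three parts.

1. The distributed step stays in $S$ and lowers the cost by at least $\frac\eta2(\|g\|_F^2-\delta^2)$.
2. The optimality gap is controlled by $\|g\|_F^2$ and $\|E^\perp\|_F^2$.
3. These two facts give a scalar recursion for the gap.

### C. Stability and Descent Guarantee

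**Lemma 4.** *Let $K\in S$, $g=\mathcal P\nabla C(K)$ and $0<\eta\le1/\mathbb L$. If $h\in\mathcal M^r$ and $\|h-g\|_F\le\delta<\|g\|_F$, then $K-\eta h\in S$ and*
$$C(K-\eta h)\le C(K)-\frac\eta2\big(\|g\|_F^2-\delta^2\big).$$

*Proof.* Let $s$ be the largest number in $[0,\eta]$ such that the segment from $K$ to $K-sh$ lies in the closed set $S$. The derivative of $C$ at $K$ along $-h$ is $-\langle g,h\rangle<0$, so $s>0$. Taylor's formula on this segment, with $s\mathbb L\le1$, gives
$$C(K-sh)\le C(K)-s\langle g,h\rangle+\frac s2\|h\|_F^2=C(K)-\frac s2\big(\|g\|_F^2-\|h-g\|_F^2\big)<\alpha .$$
Thus $K-sh$ is interior to $S$ in $\mathcal M^r$, which forces $s=\eta$. ∎

### D. Convergence and Quantification of the Degradation

The gradient $2E\Xi$ need not be spatially local, since $\Xi$ can be dense. Pairing it with $E$ leaves only the extreme eigenvalues of $\Xi$ to be estimated.

**Lemma 5.** *For every stabilizing $K$, with $g=\mathcal P\nabla C(K)$,*
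$$\gamma\big(C(K)-C(K^*)\big)\le\tfrac12\|g\|_F^2+2\|\Xi\|^2\|E^\perp\|_F^2 .$$

*Proof.* By (1) and $\Xi\succeq\mu I$,
$$2\mu\|E\|_F^2\le\langle\nabla C,E\rangle=\langle g,E\rangle+\langle2E\Xi,E^\perp\rangle\le\|E\|_F\big(\|g\|_F+2\|\Xi\|\,\|E^\perp\|_F\big).$$
Hence $\mu^2\|E\|_F^2\le\frac12\|g\|_F^2+2\|\Xi\|^2\|E^\perp\|_F^2$. By (3) and $H\succeq R$, we also have $\gamma(C(K)-C(K^*))\le\mu^2\|E\|_F^2$. ∎

*Proof of Theorem 1.* Suppose that $K=K(t)\in S$ with $t<T$. By (2) and (3), $\|E\|_F\le\mathcal E(C(K))$. Condition (8), rearranged, gives the strict inequality in
$$\delta\|g\|_F\le\delta\cdot2\|\Xi\|\,\|E\|_F\le\delta\cdot\frac{2C(K)\,\mathcal E(C(K))}{\sigma_1(Q)}<\|g\|^2\le\|g\|_F^2 .$$
So $\delta<\|g\|_F$. By Lemmas 2 and 4, $K(t+1)\in S$ and the cost decreases. Induction proves the first assertion.

Let $\Lambda$ be the bracket in (10). Lemma 3 and (2) give $\frac12\delta^2+2\|\Xi\|^2\|E^\perp\|_F^2\le\Lambda$ at each iterate with $t<T$. Lemmas 4 and 5 then give
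$$C(K(t+1))\le C(K(t))-\eta\gamma\big(C(K(t))-C(K^*)\big)+\eta\Lambda .$$
The decreasing sequence $a_t=C(K(t))-C(K^*)-\Lambda/\gamma$ therefore satisfies $a_{t+1}\le(1-\eta\gamma)a_t$. If $a_T\le0$, then (10) holds. Otherwise all the $a_t$ are positive, and $a_T\le e^{-\eta\gamma T}a_0\le\epsilon$ by (9). ∎

**Remark 2.** Condition (8) was used only to obtain $\delta<\|g\|_F$. If this weaker condition fails at some iterate, Lemmas 3 and 5 show that this iterate already satisfies (10) with $\epsilon=0$. One may thus drop (8) and stop as soon as $\|g\|_F\le\delta$.

### E. Conditions for Uniformity in the Control Range

The number $b$ replaces the decay constant of the gradient used in [1]. From (2) alone we get $b\le\rho^{-r/2}\sqrt{\alpha/(\mu\sigma_1(R))}$, which would cancel the decay in $r$. The next proposition excludes this under both sufficient conditions of [1], and for the systems simulated there, which have $B=I$.

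**Proposition 1.** *In the setting of Theorem 1, the following hold.*

*(a) If every $A_{K(t)}$ is $(f,\sqrt\rho)$-SED, then $b\le\|B^\dagger\|(f+\|A\|/\rho)$. The hypothesis of either [1, Lemma 3] or [1, Lemma 4] gives such an $f$, depending only on $\alpha,\mu,\sigma_1(Q)$ and the constants in that hypothesis.*

*(b) If every $B_i$ has full row rank, then*
$$b^2\le\max\Big\{\frac{\alpha}{\mu\sigma_1(R)},\ \frac{\bar c\,\|B^\dagger\|^2}{n\sigma_1(R)}\Big\}.$$

For arbitrary systems, $b$ can be removed at the price of a slower rate. Choose $\bar\rho\in(\rho,1)$ with
$$\bar c\sum_{k\ge1}(N^k)^2\rho^k(\bar\rho^{-k}-1)\le\tfrac12\,n\sigma_1(R). \tag{11}$$
This is possible because $N^k\le n$, so the left side tends to zero as $\bar\rho\to1$. Condition (11) does not involve $r$ or $\kappa$. Since $n\sigma_1(R)=\min_i\sigma_1(\tilde R_i)$, one $\bar\rho$ serves for all $n$ if the local constants are fixed and $N^k$ is bounded by a fixed polynomial in $k$.

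**Proposition 2.** *With no further hypothesis, Theorem 1 holds with $M_2\rho^{r+1}$ replaced by $\bar M_2\bar\rho^{\,r+1}$, where*
$$\bar M_2=\frac{8d\,\alpha^2}{\sigma_1(Q)^2\sigma_1(R)}\Big(\|R\|+\frac{\alpha\|B\|^2}{\mu}\Big)\Big(n\bar c+\frac{\alpha\|A\|\|B\|}{\mu}\Big)^2 .$$

Both propositions are proved in Appendix B.

## V. Case Study for the Exponential Decay Property

The following example shows that the Exponential Decay Property alone cannot give both the rate $\rho$ and a coefficient that is subexponential in $r$ and $n$, whatever proof is used.

Take a cycle with $n=2r+2$ agents, $r\ge2$, and adjacency matrix $J$. Let $x_i=(y_i,v_i)\in\mathbb R^2$, $u_i\in\mathbb R$, $\Phi=I$, $\sigma_0=1$, and
$$y_i(t+1)=v_i(t)+u_i(t)+w_i(t),\qquad v_i(t+1)=w_i'(t),$$
$$c_i=\sum_{j\in\mathcal N_i^1}(y_j^2+v_j^2)+(y_i-y_{i+1})^2+u_i^2 .$$
Write $K=[K_y\ \ K_v]$, and start from $K(0)=0$.

*The property holds at every rate.* Suppose $K_y=0$. Then $A_K^2=0$, the input $u(1)$ does not depend on $z$, and neither does any cost after time 1. So $\mathcal Q^i$ depends only on the blocks in $\mathcal N_i^1$, and $K_v$ affects only its additive constant. Definition 1 holds for every $\rho$, with $\bar c=O(1/\rho)$ uniformly in $r$, and $\hat h=g$ for $\kappa\ge1$.

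Moreover, the $y$ columns of $E$ vanish, and $y(t)$ is independent of $v(t)$ in the stationary law. Hence the $y$ columns of $2E\Xi$ vanish, and every iterate has $K_y=0$.

*The gap decays at a fixed rate.* For $K_y=0$, put $K^\circ=I-(6I-J)^{-1}$. Up to additive constants,
$$nC(K)=\operatorname{tr}\big((I-K_v)^\top(5I-J)(I-K_v)\big)+\|K_v\|_F^2=\operatorname{tr}\big((K_v-K^\circ)^\top(6I-J)(K_v-K^\circ)\big).$$
We have $6I-J\succeq4I$. The series $(6I-J)^{-1}=\sum_k6^{-k-1}J^k$ shows that each of the $n$ antipodal entries of $K^\circ$ has modulus at least $6^{-r-2}$. These entries vanish in $\mathcal M^r$, so
$$C(K(t))-C(K^*)\ge C(K(t))-C([0\ \ K^\circ])\ge4\cdot36^{-r-2}\qquad\text{for all }t.$$

*The other hypotheses hold.* Fix any $0<\eta<1/\mathbb L$. On the subspace containing the iterates, the cost is quadratic with Hessian at most $\mathbb L$. Each step therefore multiplies $g$ by an invertible operator. Initially $g=[0\ \ {-\frac2n}(5I-J)]\neq0$, so $g$ never vanishes. For any $\epsilon$ and any $T$ satisfying (9), condition (8) then holds for all large $\kappa$.

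Letting $\kappa\to\infty$ and then $\epsilon\to0$, we see that the coefficient of $\rho^r$ in any bound of the form (10) must be at least $4\cdot36^{-2}(36\rho)^{-r}$. This grows exponentially when $\rho<1/36$, although $\bar c$, $\alpha$ and the local data stay bounded.

## VI. Conclusions and Future Work

The near-optimality theorem of [1] follows from a descent inequality and a dominance inequality for the projected gradient. The only spatial information required concerns the natural gradient, and no locality of the noise or of the state covariance is used. Our constants contain powers of $n$ that we have not optimized. It would be useful to remove them on graphs of polynomial growth, and to extend Lemma 4 to sampled gradients.

## Appendix A. Proof of the Helper Lemma

We use Lyapunov's criterion: if $X\succeq0$ and $X-F^\top XF\succ0$, then $F$ has spectral radius less than one. Indeed, an eigenpair $(\lambda,v)$ of $F$ gives $(1-|\lambda|^2)v^*Xv>0$.

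*Compactness.* By (2), $K$ and $P_K$ are bounded on $S$. Any sequence in $S$ thus has a subsequence along which $(K,P_K)$ converges. The limit $(K,X)$ satisfies $X\succeq0$ and $X-A_K^\top XA_K=Q+K^\top RK\succ0$. So $K$ is stabilizing, and $K\in S$ by continuity.

*Inequality (3).* For any gain $K'=K+\Delta$, expansion gives
$$Q+K'^\top RK'+A_{K'}^\top PA_{K'}-P=\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta=:U(\Delta), \tag{12}$$
where $P,E,H$ belong to $K$. If $K'$ is stabilizing, multiply by $\Xi_{K'}$ and take traces. By (1),
$$C(K')-C(K)=\operatorname{tr}\big(\Xi_{K'}U(\Delta)\big).$$
Completing the square gives $U(\Delta)\succeq-E^\top H^{-1}E$, with equality at $\Delta=-H^{-1}E$. Taking $K'=K^*$ proves the upper bound.

For $K'=K-H^{-1}E$, (12) gives $P-A_{K'}^\top PA_{K'}\succeq Q$, so $K'$ is stabilizing. Therefore
$$C(K)-C(K^*)\ge C(K)-C(K')=\operatorname{tr}(\Xi_{K'}E^\top H^{-1}E)\ge\mu\|E\|_F^2/\|H\|.\qquad∎$$

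## Appendix B. Proofs of the Propositions

### A. Proof of Proposition 1

(a) We have $\tilde K=B^\dagger(A-A_K)$. The matrix $B^\dagger$ is block diagonal, and $A\in\mathcal M^2$ is $(\|A\|/\rho,\sqrt\rho)$-SED. This gives the bound on $b$.

For the second assertion, $A_K^\top QA_K\preceq P$ gives $\|A_K\|\le f_0:=\sqrt{\alpha/(\mu\sigma_1(Q))}$.

The hypothesis of [1, Lemma 3], at time one, says that $\|[A_K]_{ij}\|$ shrinks by a factor $\rho$ with each hop that $i$ moves away from $j$. So $A_K$ is $(f_0,\rho)$-SED.

The hypothesis of [1, Lemma 4] has two parts. Every block of $A_K$ has norm at most $1/\mathcal D$. The number of length-$t$ walks from $i$ to $j$, in the graph joining agents within distance $r$, is at most $C_w\mathcal D^t\rho^{\operatorname{dist}(i,j)}$. Taking $t=1$ gives $1/\mathcal D\le C_w\rho^{\operatorname{dist}(i,j)}$ for $1\le\operatorname{dist}(i,j)\le r$. More distant blocks of $A_K$ vanish, as $r\ge2$ in [1]. So $A_K$ is $(\max\{f_0,C_w\},\rho)$-SED.

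(b) By (4), the $uu$ part of $\Theta^i$ dominates $B^\top K^\top R_iKB$. For $j\ne i$, take the $(j,j)$ block and apply (6):
$$n\sigma_1(R)\,\|[K]_{ij}B_j\|^2\le\|[\Theta^i]_{jj}\|\le\bar c\,\rho^{\operatorname{dist}(i,j)}.$$
Now use $[K]_{ij}=[K]_{ij}B_jB_j^\dagger$ and $\|[\tilde K]_{ij}\|\le\|[K]_{ij}\|$. The diagonal blocks are bounded by (2). ∎

### B. Proof of Proposition 2

Only Lemmas 3 and 5 need replacing. Let $K\in S$ be an iterate, and put $D=H^{-1}E=K-H^{-1}B^\top PA$ and $e^2=\operatorname{tr}(E^\top H^{-1}E)$. Pairing the gradient with $D$ gives
$$2\mu e^2\le\langle\nabla C,D\rangle=\langle g,D\rangle+\langle2E\Xi,D^\perp\rangle\le e\Big(\frac{\|g\|_F}{\sqrt{\sigma_1(R)}}+2\|\Xi\|\,\|H\|^{1/2}\|D^\perp\|_F\Big).$$
By (3),
$$\gamma\big(C(K)-C(K^*)\big)\le\tfrac12\|g\|_F^2+2\sigma_1(R)\|H\|\,\|\Xi\|^2\|D^\perp\|_F^2 . \tag{13}$$

We bound $D^\perp=-(H^{-1}B^\top PA)^\perp$ by the conjugation method of Combes and Thomas [14]. Fix $j$, and let $W$ be block diagonal with $i$th block $\bar\rho^{-\operatorname{dist}(i,j)/2}I$. By (6), the $(i,m)$ block of $WHW^{-1}-H$ has norm at most
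$$\omega_{im}=\frac{\bar c}{n}\sum_l\rho^{\max\{\operatorname{dist}(l,i),\,\operatorname{dist}(l,m)\}}\big(\bar\rho^{-\operatorname{dist}(i,m)/2}-1\big).$$
For fixed $i$, at most $(N^k)^2$ pairs $(l,m)$ make the maximum equal to $k$, and these have $\operatorname{dist}(i,m)\le2k$. By (11), the symmetric nonnegative matrix $\omega$ has row sums at most $\sigma_1(R)/2$. Hence $\|WHW^{-1}-H\|\le\sigma_1(R)/2$, and $\|WH^{-1}W^{-1}\|\le2/\sigma_1(R)$.

Let $Y$ be the $j$th block column of $B^\top PA$. By (2), (7) and $\bar\rho>\rho$,
$$\|WY\|\le\beta:=n\bar c+\alpha\|A\|\|B\|/\mu .$$
Thus $\|WH^{-1}Y\|\le2\beta/\sigma_1(R)$. The rows of $H^{-1}Y$ at distance greater than $r$ from $j$ therefore form a matrix of norm at most $2\beta\bar\rho^{(r+1)/2}/\sigma_1(R)$. Summing over $j$ gives
$$\|D^\perp\|_F^2\le4d\beta^2\bar\rho^{\,r+1}/\sigma_1(R)^2 .$$
By (2), the last term of (13) is at most $\bar M_2\bar\rho^{\,r+1}$. The recursion in the proof of Theorem 1 now applies unchanged. ∎
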